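# Popularity Information Can Lower the Hit Rate in the Small-Cell Cache Pricing Game: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the small-cell caching game of Li et al., a network service provider (NSP) leases base stations to video retailers (VRs) that do not know which videos are popular. We ask what happens when the VRs learn this and the NSP resets its prices. We keep the interference-limited model of that game, with the local download surcharge equal to the back-haul cost, and allow arbitrary popularity and preference distributions. Information never lowers the NSP's profit, but it can remove almost all of the VRs' profit. Under non-uniform pricing it can also lower the hit rate. The worst-case ratio of the informed to the uninformed hit rate is exactly 25/27. Relative to the optimal hit rate, non-uniform pricing guarantees exactly 25/27 for uninformed VRs and 8/9 for informed ones. Optimal pricing is NP-hard when the VRs have forecasts of different accuracy, while a uniform price always earns at least a fraction 0.9120… of the optimal profit, which is again sharp. Finally, we determine the worst-case efficiency of non-uniform pricing for every positive ratio of back-haul cost to surcharge.

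## I. Introduction

Much cellular traffic consists of repeated requests for a few videos, and storing these videos at small-cell base stations (SBSs) saves back-haul transmissions. The SBSs belong to a network service provider (NSP), whereas the videos belong to video retailers (VRs). Li et al. [1] modeled the resulting market as a Stackelberg game. They solved it for a non-uniform pricing scheme (NUPS), which quotes each VR its own price, and for a uniform pricing scheme (UPS). The NUPS is better for the NSP, and the UPS maximizes the sum of all profits. The gaps between the two were evaluated numerically.

The VRs in [1] do not know the video popularity, so they store all videos equally often. This is offered as a "bottom line" for the system's performance. For a fixed allocation of SBSs, knowing the popularity can indeed only help. However, it also changes what each VR is willing to pay. We therefore ask whether the uninformed equilibrium is still a lower bound after the NSP resets its prices, and if not, by how much it can fail.

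Placement with known popularity is well understood. Optimal random placement was studied in [2], and the square-root rule used below appears in [3], [4]. Popularity-aware content providers pay for storage in the Stackelberg game of [5] and in the leasing problem of [6]. To our knowledge, these works do not bound the effect of information on the equilibrium.

In economics, the gain from price discrimination is bounded in [7] by the number of markets. A uniform price earns half of the optimal profit for concave profit functions with common support [8], and asymptotically in large markets with limited inventory [9]. These results do not cover a seller that also benefits from its buyers' consumption, as the NSP does through back-haul savings. It is known in other settings that information can hurt [10], [11]. Our worst-case markets adapt two known devices: many small, almost linear buyers [12], and demand curves that leave the seller indifferent over a range of prices [13], [14].

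Our contributions are listed below. Worst cases are taken over all market sizes, SIR thresholds, preferences and popularities. Items 1–4 assume, as [1] does, that the surcharge equals the back-haul cost.

1. The uninformed equilibrium is a lower bound for the NSP's profit under both schemes, and for the hit rate under the UPS. It gives no constant-factor bound for the VRs' total profit.
2. It is not a lower bound for the hit rate under the NUPS. At each storage threshold of [1] where a further VR enters, revealing a sufficiently mild popularity skew strictly lowers the hit rate. This includes Zipf models.
3. The worst-case drop from the uninformed hit rate is by the factor 25/27. The worst-case efficiency of the NUPS is 25/27 in the game of [1], and 8/9 with informed VRs.
4. With VR-dependent forecasts, the NUPS problem is NP-hard already for two file groups. The UPS approximates its value with the sharp ratio 0.9120….
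5. We determine the worst-case efficiency of the NUPS for every positive ratio of back-haul cost to surcharge. The bound holds for any compact convex set of random placements.

Sections II–IV set up the model, the profits and the game. Section V contains the main results, and Section VI treats other schemes. Section VII constructs the worst-case markets, and Section VIII concludes. Longer proofs are in the appendices.

## II. System Model

### A. Network Model

We use the network of [1]. The SBSs and the mobile users (MUs) form independent Poisson processes of intensities $\lambda$ and $\zeta$. Links have Rayleigh fading and path-loss exponent $\alpha>2$. All SBSs transmit, and noise is neglected. A request is a *hit* if the nearest SBS that stores the requested video for the requested VR has a signal-to-interference ratio (SIR) of at least $\delta$.

Suppose that each SBS stores that video independently with probability $\sigma$. By [1, Appendix A], the hit probability is $\sigma/(C+\Theta\sigma)$, where

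$$C=\int_0^\infty\frac{\delta\,du}{\delta+u^{\alpha/2}},\qquad \Theta=\int_0^1\frac{u^{\alpha/2}\,du}{\delta+u^{\alpha/2}}.$$

Define

$$c=\Theta/C,\qquad h(y)=\frac{y}{1+y}.$$

We call a fraction $\sigma$ of the SBSs $y=c\sigma$ *units*. The NSP then owns $c$ units, and $y$ units give hit probability $h(y)/\Theta$. As $\delta$ ranges over $(0,\infty)$, so does $c$.

### B. Popularity, Preferences and Forecasts

There are $V$ VRs, and a request goes to VR $v$ with probability $q_v>0$. The $N$ videos are split into $F=N/Q$ file groups (FGs), and each SBS stores one FG of $Q$ videos.

The FG popularities are a uniformly random permutation of a probability vector $\mathbf p$, with $p_1\ge\dots\ge p_F$. Each VR observes a signal and computes the conditional expected popularities. We assume that their sorted values $p_{v,1}\ge\dots\ge p_{v,F}$ do not depend on the realization of the signal and are known to the NSP. We call this vector $\mathbf p_v$ the *forecast* of VR $v$.

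A VR is *uninformed* if $\mathbf p_v$ is uniform, and *fully informed* if $\mathbf p_v=\mathbf p$. Any collection of forecasts can occur: take $\mathbf p=(1,0,\dots,0)$, and show VR $v$ a random ranking in which the popular FG has rank $f$ with probability $p_{v,f}$.

A forecast *improves* if it is replaced by one that majorizes it. Observing an additional signal has this effect, because the old forecast is then an average of permutations of the new one.

### C. Video Placement and Download

VR $v$ rents $x_v$ units and assigns $y_{v,f}$ of them to the FG that it ranks $f$-th. With the *weights* $w_{v,f}=q_vp_{v,f}$, the overall hit probability is $H/\Theta$, where

$$H=\sum_{v,f}w_{v,f}\,h(y_{v,f}).$$

We call $H$ the *hit rate*. Let $H^\star$ be its maximum over all allocations and placements with $\sum_vx_v\le c$, for the given forecasts. Multiplying all weights by one constant changes no ratio below, so we do not normalize them.

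## III. Profit Modeling

Each MU makes $K$ requests per period. A hit earns the VR a surcharge $s^{ld}$ and saves the NSP a back-haul cost $s^{bh}$. VR $v$ pays $s_v$ per rented SBS.

We measure profit per unit area and period in multiples of $\zeta Ks^{ld}/\Theta$. Put $\nu_v=\lambda Cs_v/(\zeta Ks^{ld})$ and $r=s^{bh}/s^{ld}$. The profits are then

$$S_v^{VR}=\sum_fw_{v,f}h(y_{v,f})-\nu_vx_v,\qquad S^{NSP}=rH+\sum_v\nu_vx_v.$$

They sum to $(1+r)H$, so every statement about the hit rate also applies to the sum profit. **Following [1], we take $r=1$, except in Theorem 6 and Remark 3.**

## IV. Problem Formulation

### A. The Followers

We drop the index $v$ when discussing one VR.

**Problem 1.** Given a price $\nu>0$, maximize $\sum_f\big(w_fh(y_f)-\nu y_f\big)$ over $\mathbf y\succeq\mathbf 0$.

The problem is separable and concave, and its solution is $y_f=(\sqrt{w_f/\nu}-1)^+$. An uninformed VR chooses equal $y_f$, so we recover the game of [1] when all VRs are uninformed.

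The demand $D(\nu)=\sum_fy_f$ is a decreasing bijection from $(0,w_1]$ onto $[0,\infty)$. Let $\nu(x)$ be its inverse. Let $W(x)$ be the VR's contribution to $H$ at the price $\nu(x)$, which is the most it can achieve with $x$ units. The NSP's profit from this VR is

$$G(x)=W(x)+x\nu(x).$$

Below, $G'$ denotes the right derivative.

**Lemma 1.** *Let $\nu=\nu(x)$, and let $k$ be the number of weights $w_f\ge\nu$. Put $P_k=\sum_{f\le k}w_f$ and $Y_k=\sum_{f\le k}\sqrt{w_f}$. Then*

$$\nu=\frac{Y_k^2}{(x+k)^2},\qquad W=P_k-(x+k)\nu,\qquad G=\sum_f(w_f-\nu)^+,\tag{1}$$

$$W'=\nu,\qquad G'=\frac{2k\nu}{x+k}\le 2W'.\tag{2}$$

*Moreover, $\nu\ge w_1/(1+x)^2$, $W\ge x\nu$, and for $x>0$,*

$$G'\ge 2x\nu^2/W.\tag{3}$$

*Proof:* For $f\le k$ we have $1+y_f=\sqrt{w_f/\nu}$ and $w_fh(y_f)=w_f-\nu(1+y_f)$. Summing gives (1). The integer $k$ is constant just to the right of $x$, so differentiation gives (2). In particular, $W$ is concave and $W\ge x\nu$. The bound on $\nu$ follows from $y_1\le x$. By the Cauchy–Schwarz inequality, $kP_k\ge Y_k^2=(x+k)^2\nu$. Hence $kW\ge x(x+k)\nu$, which is (3). ∎

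### B. The Leader

Choosing a VR's price is equivalent to choosing its allocation.

**Problem 2 (NUPS).** Maximize $\sum_vG_v(x_v)$ subject to $\mathbf x\succeq\mathbf 0$ and $\sum_vx_v\le c$.

A *NUPS equilibrium* is any maximizer. It uses all $c$ units, because each $G_v$ is strictly increasing. For uninformed VRs the problem is strictly concave. In general it is not concave, since $G'$ jumps upward whenever a VR starts to store another FG.

Under the UPS all prices must be equal. We write $S^{\rm NUPS}$ and $S^{\rm UPS}$ for the NSP's optimal profits under the two schemes. The efficiency of the UPS, found in [1], persists with forecasts.

**Lemma 2.** *The UPS equilibrium leases all $c$ units and has hit rate $H^\star$.*

*Proof:* At a common price, the VRs act as a single VR holding all $VF$ weights. The function $G$ of this pooled VR is strictly increasing, and its $W(c)$ equals $H^\star$. ∎

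## V. Game Theoretic Analysis

### A. Effect of Information on the Profits

**Theorem 1.**

*(a) If any forecasts improve, then none of $S^{\rm NUPS}$, $S^{\rm UPS}$ and $H^\star$ decreases.*

*(b) For every $\varepsilon>0$ there is a market in which, under either scheme, the VRs' total profit when all are fully informed is less than $\varepsilon$ times their total profit when all are uninformed.*

*Proof:* See Appendix A. ∎

### B. Effect of Information on the Hit Rate

Let $q_1>\dots>q_V$. In [1], VR $u$ enters the NUPS market when the storage size $Q$ passes a threshold $U_u$. In our units, $Q=U_u$ reads

$$c=F\sum_{j<u}\Big((q_j/q_u)^{1/3}-1\Big).\tag{4}$$

**Theorem 2.** *Let $F\ge2$ and $q_1>\dots>q_V$, and suppose that (4) holds for some $u\ge2$. There is $\varepsilon_0>0$ such that, whenever $0<Fp_1-1<\varepsilon_0$, every NUPS equilibrium with fully informed VRs has a strictly smaller hit rate than the one with uninformed VRs.*

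*Proof:* See Appendix B. ∎

**Remark 1.** The theorem covers Zipf preferences combined with Zipf popularity of small positive exponent. A small VR stores only its best FG, so a skew of size $\varepsilon$ raises its willingness to pay by order $\varepsilon$. A large VR stores every FG and gains only order $\varepsilon^2$. The NSP therefore moves SBSs to the small VR, where they produce fewer hits.

### C. Sharp Bounds

Since Problem 2 is not concave, it need not admit a supporting Lagrange multiplier. The following exchange argument provides a substitute.

**Lemma 3.** *Let $\mathbf x$ be a NUPS equilibrium with hit rate $H$, let $\mathbf o$ be any feasible allocation, and let $\mathcal A=\{v:o_v>x_v\}$. There is $m\ge0$ such that*

$$H\ge\sum_{v\notin\mathcal A}W_v(o_v)+\sum_{v\in\mathcal A}\big[W_v(x_v)+m(o_v-x_v)\big],\tag{5}$$

$$G_v(\xi)-G_v(x_v)\le2m(\xi-x_v)\qquad(v\in\mathcal A,\ x_v\le\xi\le o_v).\tag{6}$$

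*Proof:* If $\mathcal A$ is empty, (5) holds because each $W_v$ is increasing. Otherwise put $\Delta=\sum_{v\in\mathcal A}(o_v-x_v)$ and

$$m=\frac1\Delta\sum_{u\notin\mathcal A}\big(W_u(x_u)-W_u(o_u)\big).$$

Then (5) is an equality.

Given $v$ and $\xi$, let $\eta=(\xi-x_v)/\Delta\in[0,1]$. Raise $x_v$ to $\xi$, and replace $x_u$ by $(1-\eta)x_u+\eta o_u$ for each $u\notin\mathcal A$. The new total is $(1-\eta)\sum_ux_u+\eta\sum_uo_u\le c$. By concavity, the VRs outside $\mathcal A$ lose at most $\eta m\Delta$ in hit rate. By (2), the NSP loses at most $2\eta m\Delta$ on them. The optimality of $\mathbf x$ gives (6). ∎

Call a placement *flat* if each VR spreads its units equally over some subset of the FGs. Both the uniform assignment of [1] and storing only the most popular FG are flat. Let $H^{\rm flat}$ be the largest hit rate over all feasible allocations and flat placements.

**Theorem 3.** *For any forecasts, every NUPS equilibrium satisfies*

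$$H\ge\frac89\,H^\star\qquad\text{and}\qquad H\ge\frac{25}{27}\,H^{\rm flat}.$$

*The first constant is best possible even for fully informed VRs. The second is best possible even for uninformed VRs, for which $H^{\rm flat}=H^\star$.*

*Proof:* The bounds are proved in Appendix C, and their sharpness in Section VII. ∎

**Corollary 1.** *When forecasts improve, the NUPS hit rate is multiplied by at least $8/9$. If all VRs were uninformed beforehand, it is multiplied by at least $25/27$. Both constants are best possible, even when all VRs end up fully informed.*

*Proof:* By Theorem 1(a), the old hit rate is at most the new $H^\star$. The uniform assignment is flat and has the same hit rate under every forecast, so the uninformed hit rate is at most the new $H^{\rm flat}$. Now apply Theorem 3. Sharpness is shown in Section VII. ∎

### D. Complexity

For uninformed VRs, [1] gives the optimal prices in closed form. With forecasts the problem becomes hard.

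**Theorem 4.** *Given rational weights $w_{v,f}$, a rational capacity $c$ and a rational target, it is NP-hard to decide whether $S^{\rm NUPS}$ reaches the target. This holds already for $F=2$, with VR-dependent forecasts.*

*Proof:* See Appendix D. ∎

**Remark 2.** The reduction shows weak NP-hardness. In [6], hardness comes from discrete placement. Here every follower has a closed-form response, and the difficulty lies in the pricing.

## VI. Discussions of Other Schemes

### A. Uniform Pricing

The UPS price can be found by sorting the pooled weights and applying (1). It costs the NSP less than 9% of its optimal profit.

**Theorem 5.** *Let $t_0=1.5341\ldots$ be the positive root of $t^5=t^3+t^2+t+1$. For any forecasts,*

$$\frac{S^{\rm UPS}}{S^{\rm NUPS}}\ge\frac{t_0^4}{t_0^4+t_0-1}=0.9120\ldots$$

*The constant is best possible even for uninformed VRs.*

*Proof:* See Appendix E for the bound and Section VII-C for sharpness. ∎

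### B. Other Surcharges and Placement Rules

An informed VR may prefer to abandon the fixed FGs. Let it choose a vector $\mathbf b$ from a compact convex set $\mathcal B_v$ of nonnegative vectors, where $b_i$ is the probability that one of its SBSs stores item $i$. Its hit rate with $x$ units is

$$W_v(x)=\max_{\mathbf b\in\mathcal B_v}\sum_iw_{v,i}\,h(b_ix),\tag{7}$$

which we assume is not identically zero. The probability simplex gives the FG model. The set $\{\mathbf b\in[0,1]^N:\sum_ib_i=Q\}$ gives the file-level placement of [2]. The optimum $H^\star$ is now taken over these placements.

**Theorem 6.** *For $r>0$, let $\theta(z)=(r-1+2z)^+/(r+1)$ and*

$$E(r)=\sup_{0<z<1,\ L>1}\ \frac{z\,(1-\theta(z))\,(1-L^{-r})}{r\,\big(1+(L-1)z\theta(z)\big)}.\tag{8}$$

*Under (7), every NUPS equilibrium has $H\ge H^\star/(1+E(r))$. For each $r$ the constant is best possible, already in the FG model with fully informed VRs. In particular, $E(1)=1/8$.*

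*Proof:* See Appendix F. ∎

**Remark 3.** For $r<1$, taking $z=(1-r)/2$ and $L\to\infty$ shows that the guarantee is at most $2r/(1+r)$. It thus vanishes with the NSP's back-haul saving.

## VII. Worst-Case Markets

Each market below has one large VR, with functions $W$ and $G$, and $n$ identical small VRs whose largest weight is $m$.

**Lemma 4.** *If the large VR holds $x$ units, the small VRs contribute at most $m(c-x)$ to the hit rate. The largest profit that the NSP can draw from them lies between $2m(c-x)(1+c/n)^{-2}$ and $2m(c-x)$.*

*Proof:* The upper bounds follow from (2). For the lower bound, split the units equally and use $W\ge x\nu$ and $\nu\ge w_1/(1+x)^2$ for each small VR. ∎

We apply the lemma along sequences in which $c=M\bar c$ and $c/n\to0$, while $W(Mx)/M$ and $G(Mx)/M$ converge uniformly to limits $\bar W$ and $\bar G$. Every limit point of the large VR's equilibrium allocation, divided by $M$, then maximizes

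$$\bar G(x)-2mx\quad\text{on }[0,\bar c].\tag{9}$$

### A. The Constant 25/27

Take $F=M=1$, a large weight $1$, $m=1/27$ and $c=4$. Then $\bar G(x)=1-(1+x)^{-2}$, and (9) has the unique maximizer $x=2$. Hence

$$H\le\frac23+\frac2{27}+o(1)=\frac{25}{27}\cdot\frac45+o(1),$$

while $H^\star\ge h(4)=4/5$. So the second constant of Theorem 3 is sharp.

For Corollary 1, take $M=F\to\infty$ and $c=4F$. Under full information, let the large VR have weights $(5,1,\dots,1)$, and let each small VR have these weights divided by $135$.

If the VRs are uninformed, put $\bar w=(F+4)/F$. The large VR has $G'(c)=2\bar w/125$, and each small VR has $G'(0)=2\bar w/135$. By concavity the large VR gets everything, so $H/F\to4/5$.

If they are fully informed, then $m=1/27$. Changing one weight by $4$ changes $W$ and $G$ by at most $4$ (Appendix A), so $\bar W$ and $\bar G$ are as in the first example. Thus $H/F\le20/27+o(1)$.

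### B. The Constant 8/9

Take $F=64M$ and $c=8M$, with $M\to\infty$. Give the large VR the weights

$$w_f=\begin{cases}27,&f\le M,\\ 1+2(M/f)^{2/3},&M<f\le64M.\end{cases}$$

Give each small VR these weights times $m/27$, where $1<m<2$. The weights are proportional, so this market is realized by fully informed VRs.

The scaled demand $D(\nu)/M$ is a Riemann sum. For $3\le\nu\le27$ it equals $\sqrt{27/\nu}-1$. For $9/8\le\nu\le3$, put $k=(2/(\nu-1))^{3/2}$. Since

$$\sqrt{27}+\int_1^k\sqrt{1+2t^{-2/3}}\,dt=(k^{2/3}+2)^{3/2}=k\nu^{3/2},$$

the scaled demand tends to $k(\nu-1)=\sqrt{8/(\nu-1)}$.

The limiting demand is continuous and strictly decreasing, so the inverse functions converge uniformly on $[0,8]$. Integrating them gives $\bar W=27h$ on $[0,2]$, and

$$\bar W(x)=20+x-8/x,\qquad \bar G(x)=20+2x\qquad(2\le x\le8).$$

The unique maximizer of (9) is $x=3m^{-1/3}-1$, which tends to $2$ as $m\downarrow1$. The resulting upper bound on $H/M$ tends to $18+6=24$, while $H^\star/M\ge27-o(1)$. So the first constant of Theorem 3 is sharp.

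Now make only the small VRs uninformed. Their weights tend to $m/16<1$. Since $\bar G'\ge2$, the large VR gets all units in the limit, and $H/M\ge27-o(1)$. Informing the small VRs therefore attains the factor $8/9$ of Corollary 1 in the limit.

### C. The Constant 0.9120…

Take $F=M=1$, a large weight $t_0^6$, $m=1$ and $c=t_0^3-1$. The uniform price is $1$, so $S^{\rm UPS}=t_0^6-1$. The maximizer of (9) is $t_0^2-1$, so $S^{\rm NUPS}\to t_0^6+2t_0^3-3t_0^2$. This matches the bound of Appendix E.

## VIII. Conclusions

With the surcharge equal to the back-haul cost, the table gives the exact worst-case ratio of the fully informed outcome to the uninformed one.

| Quantity | UPS | NUPS |
|---|---|---|
| NSP's profit | 1 | 1 |
| Hit rate and sum profit | 1 | 25/27 |
| VRs' total profit | 0 | 0 |

The UPS attains the optimal hit rate, which information never lowers, and it keeps more than 91% of the NSP's optimal profit. Our extremal markets have many small VRs and non-Zipf preferences, and those with large $F$ need a low SIR threshold. The sharp constants for Zipf models remain open, as does the complexity of the NUPS when all VRs share one forecast.

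## Appendix A: Proof of Theorem 1

*(a)* Fix $x>0$. The value $G(x)$ is a continuous, symmetric function of the weight vector. Along a line segment of weight vectors, the set $J=\{f:w_f>\nu(x)\}$ changes only finitely often, because it is defined by semialgebraic conditions. While $J$ is constant, with $k=|J|$, the computation behind (1) gives

$$G=\sum_{f\in J}w_f-\frac{k}{(x+k)^2}\Big(\sum_{f\in J}\sqrt{w_f}\Big)^2.$$

The partial derivative of this expression in $w_f$ is $0$ for $f\notin J$. For $f\in J$ it is

$$1-\frac{k}{x+k}\sqrt{\frac{\nu}{w_f}}\in(0,1).\tag{10}$$

A larger weight thus has a derivative at least as large. Hence a transfer from a smaller weight to a larger one cannot decrease $G(x)$. Up to permutation, every improvement in the majorization order is a finite sequence of such transfers [15].

Applying this to each VR proves the claim for $S^{\rm NUPS}$, and applying it to the pooled VR of Lemma 2 proves it for $S^{\rm UPS}$. The pooled $W(c)=H^\star$ is a symmetric maximum of linear functions of the weights, so these transfers cannot decrease it either.

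We also note that changing one weight by $\varepsilon$ changes $G$ by at most $\varepsilon$, by (10). The same holds for $W$, because $0\le h\le1$.

*(b)* Let $c=4F$. Under full information, let one VR have weights $(125,1,\dots,1)$, and let $n$ others have these weights divided by $125$.

Suppose that all are uninformed, and put $\bar w=(F+124)/F$. The large VR has $\nu(c)=\bar w/25$ and $G'(c)=2\bar w/125$. The others have $\nu(0)=\bar w/125$ and $G'(0)=2\bar w/125$. Under both schemes the large VR gets all units, and it earns $16F\bar w/25\ge16F/25$.

Suppose that all are fully informed. All weights but one are at most $1$, so $H\le125+c$. The uniform price $\nu$ satisfies $n(\nu^{-1/2}-1)\le c$. Therefore

$$S^{\rm NUPS}\ge S^{\rm UPS}\ge2c\nu\ge2c(1+c/n)^{-2}.$$

The VRs' total profit $2H-S^{NSP}$ is thus at most $251$ for large $n$. Taking $F$ large, and then $n$ large, proves the claim. ∎

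## Appendix B: Proof of Theorem 2

Scale so that $q_j=Ft_j^3$ with $t_u=1$. For uninformed VRs, $G_j'(x)=2t_j^3(1+x/F)^{-3}$. By (4), the unique equilibrium and its hit rate are

$$x_j^0=F(t_j-1)^+,\qquad H^0=F\sum_{j<u}(t_j^3-t_j^2).$$

Put $\varepsilon=Fp_1-1$. The numbers $Fp_f-1$ sum to zero and are $O(\varepsilon)$. Hence

$$\kappa=\frac1F\Big(\sum_f\sqrt{p_f}\Big)^2=1-O(\varepsilon^2),\qquad\kappa\le1.$$

As $\varepsilon\to0$, the informed functions $G_j$ converge uniformly to the uninformed ones. So all informed equilibria $\mathbf x$ tend to $\mathbf x^0$. For small $\varepsilon$, each VR $j<u$ therefore stores every FG, and near $x_j$ we have

$$W_j(x)=Ft_j^3-\frac{F\kappa t_j^3}{1+x/F},\qquad G_j'(x)=\frac{2\kappa t_j^3}{(1+x/F)^3}.$$

These derivatives are equal at the optimum, so $1+x_j/F=(1-\eta)t_j$ for a common $\eta$. By (4), the remaining VRs hold $X=\eta F\sum_{j<u}t_j$ units in total. Thus $\eta\ge0$, and $\eta\to0$ as $\varepsilon\to0$.

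Moving units from VR $1$ to VR $u$ is not profitable. The largest weight of VR $u$ is $1+\varepsilon$, so Lemma 1 gives

$$\frac{2(1+\varepsilon)}{(1+X)^3}\le G_u'(x_u)\le G_1'(x_1)\le\frac2{(1-\eta)^3}.$$

It follows that $\varepsilon=O(\eta)$.

The VRs $j\ge u$ contribute at most $(1+\varepsilon)X$ to the hit rate. Consequently,

$$\begin{aligned}H-H^0&\le(1+\varepsilon)X-F\Big(\frac{\kappa}{1-\eta}-1\Big)\sum_{j<u}t_j^2\\&\le-\eta F\sum_{j<u}t_j(t_j-1-\varepsilon)+O(\varepsilon^2).\end{aligned}$$

Since $t_j>1$ for $j<u$ and $\varepsilon=O(\eta)$, this is negative for small $\varepsilon>0$. ∎

## Appendix C: Proof of the Bounds in Theorem 3

Apply Lemma 3 with $\mathbf o$ attaining $H^\star$ or $H^{\rm flat}$, respectively. In (5), each VR outside $\mathcal A$ contributes at least its share of the benchmark. It therefore suffices to treat one VR with $o>x$.

Write $W=W(x)$, $\nu=\nu(x)$ and $B=W+m(o-x)$. By (6), $2m\ge G'(x)$. If $m\ge\nu$, concavity gives $B\ge W(o)$, which suffices for both bounds. This covers $x=0$, where $G'=2\nu$.

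Assume from now on that $x>0$ and $m<\nu$, and put $z=x\nu/W$. By (2) and (3),

$$m\ge\frac{k\nu}{x+k}\ge z\nu.\tag{11}$$

**The bound 8/9.** Let $L=o/x$. Since $(\xi W(\xi))'=G(\xi)$, integrating (6) gives

$$oW(o)-xW\le(o-x)(W+x\nu)+m(o-x)^2.$$

This rearranges to $W(o)\le B+(1-1/L)\,x(\nu-m)$. By (11),

$$\frac{W(o)}B\le1+\frac{(1-1/L)\,z(1-z)}{1+(L-1)z^2}\le\frac98.\tag{12}$$

The last inequality is equivalent to $(L-1)(L+8)z^2-8(L-1)z+L\ge0$. It holds because the discriminant is $-4(L-1)(L-4)^2$. Equality occurs at $L=4$, $z=1/3$.

**A scalar inequality.** We next show that

$$h(a)+\frac{b-a}{(1+a)^3}\ge\frac{25}{27}\,h(b)\qquad(0\le a\le b).\tag{13}$$

If $1/(1+a)\ge25/27$, the left side is at least $\frac{25}{27}[h(a)+h'(a)(b-a)]$, and concavity gives (13).

Otherwise write $1/(1+a)=s^2/3$ with $0<s<5/3$. Multiplied by $27$, the difference of the two sides is

$$2-9s^2-3s^4+s^6(1+b)+\frac{25}{1+b}.$$

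The last two terms sum to at least $10s^3$. So the expression is at least $(1-s)^2(2+4s-3s^2)$, which is nonnegative on $[0,5/3]$.

**The bound 25/27.** With $o$ units, the best flat hit rate of this VR is $\rho o$, where $\rho=\max_jP_j/(o+j)$. This definition gives

$$\rho o=\max_j\,(P_j-j\rho)=\sum_f(w_f-\rho)^+.\tag{14}$$

We must show that $B\ge\frac{25}{27}\rho o$.

*Case 1: $\rho<\nu$.* Let $\xi=D(\rho)>x$. By (1) and (14), $\rho o=G(\xi)=W(\xi)+\rho\xi$. The VR's optimal profit at the price $\rho$ is at least its profit at $\nu$. Hence

$$o-2\xi=\frac{W(\xi)-\rho\xi}{\rho}\ge\frac{W-x\nu}{\nu}\ge0.$$

So $\xi\le o$ and $2(\xi-x)\le o-x-W/\nu$. By (6) and (11),

$$\rho o\le W+x\nu+m(o-x)-mW/\nu\le B.$$

*Case 2: $\rho\ge\nu$.* Let $j$ be the number of weights above $\rho$, so that $1\le j\le k$. With $b=o/j$, (14) gives $\rho o=P_jh(b)$.

Let $a$ be the mean of the equilibrium values $y_1,\dots,y_j$. These are the $j$ largest of $y_1,\dots,y_k$, so $x/k\le a\le b$. By (11), $m\ge\nu/(1+a)$.

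For $f>j$ we have $w_fh(y_f)\ge\nu y_f\ge my_f$. For $f\le j$ we have $w_f=\nu(1+y_f)^2$, so Jensen's inequality gives $P_j\ge R$, where $R=j\nu(1+a)^2$. Using (13),

$$\begin{aligned}B&\ge P_j-j\nu(1+a)+mj(b-a)\\&\ge P_j-R+R\Big[h(a)+\frac{b-a}{(1+a)^3}\Big]\\&\ge\frac{25}{27}P_jh(b).\qquad\blacksquare\end{aligned}$$

## Appendix D: Proof of Theorem 4

We first construct a VR for which $G(x)-x$ has exactly two maximizers. Take weights $(1,t^2)$ with $0<t<1$. By (1),

$$G(x)=\begin{cases}1-(1+x)^{-2},&x\le1/t-1,\\1+t^2-2(1+t)^2(2+x)^{-2},&x\ge1/t-1.\end{cases}$$

Both pieces are strictly concave. At the junction the slope jumps from $2t^3$ up to $4t^3/(1+t)<2$. For $\mu$ between these two slopes, $G(x)-\mu x$ has one stationary point on each piece:

$$x^-=(2/\mu)^{1/3}-1,\qquad x^+=\big(4(1+t)^2/\mu\big)^{1/3}-2.$$

Its value at $x^+$ minus its value at $x^-$ has derivative $x^--x^+<0$ in $\mu$. This difference is positive at the lower slope and negative at the upper one. So it vanishes at a unique $\mu(t)$, which is continuous in $t$.

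At $\mu(t)$, the gap $d(t)=x^+-x^-$ tends to $0$ as $t\to1$ and to $\infty$ as $t\to0$. Hence $d$ takes every value in $[1,2]$, and the set of $t$ with $d(t)\in[1,2]$ is compact in $(0,1)$.

For such $t$, divide the weights by $\mu(t)$, and let $\Omega=\max_x(G(x)-x)$. By compactness, the second derivatives of both pieces are bounded away from zero for $x\le x^++1$. So there is an absolute constant $\kappa>0$ with

$$G(x)-x\le\Omega-\kappa\min\{1,(x-x^-)^2,(x-x^+)^2\},\tag{15}$$

and equality holds at $x^\pm$.

Now take positive integers $a_1,\dots,a_{2n}$ with sum $2T$. It is NP-complete to decide whether some $n$ of them sum to $T$ [16, problem SP12]. Create $2n$ VRs as above, with gaps $d_v=1+a_v/(4T)$, and set

$$c=\sum_vx_v^-+n+\tfrac14.$$

A set $J$ satisfies $\sum_{v\in J}d_v=n+1/4$ exactly when it solves the instance. Every other set misses this value by at least $1/(4T)$.

If a solution exists, give $x_v^+$ to its members and $x_v^-$ to the rest. The profit is $c+\sum_v\Omega_v$. If none exists, then in every allocation of all $c$ units some $x_v$ is at distance at least $1/(8nT)$ from both $x_v^\pm$. By (15), the optimal profit is then at most $c+\sum_v\Omega_v-\kappa/(8nT)^2$.

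It remains to round. For each VR choose the smallest admissible $t$. Its weights, $x_v^\pm$ and $\Omega_v$ are then defined by semialgebraic conditions of fixed size with the rational parameter $d_v$. They can be approximated to $\ell$ bits in time polynomial in $\ell$ and $\log T$ [17]. By (10) and (2), the optimal profit is Lipschitz in each weight and in $c$, with bounded constants. So $\ell=O(\log(nT))$ bits preserve the gap, and we place a rational target near its middle. ∎

## Appendix E: Proof of the Bound in Theorem 5

Scale the weights so that the UPS price is $1$. Write each weight $w>1$ as $t^6$, and let the sums below run over these weights. By Lemma 2 and (1),

$$c=\sum(t^3-1),\qquad S^{\rm UPS}=\sum(t^6-1).$$

Under any prices, an FG of weight $w$ that holds $y$ units earns the NSP $w(1-(1+y)^{-2})$, by (1). This is at most $2y$ if $w\le1$. If $w=t^6>1$, it is at most $2y+t^6-3t^2+2$, its tangent at $y=t^2-1$. Summing over all FGs gives

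$$S^{\rm NUPS}\le\sum(t^6+2t^3-3t^2)=\sum(t^6-1)\big(1+g(t)\big),$$

where $g(t)=(2t^3-3t^2+1)/(t^6-1)$.

The function $g$ is positive on $(1,\infty)$ and tends to zero at both ends. The equation $g'(t)=0$ reduces to $t^5=t^3+t^2+t+1$, which has exactly one positive root by Descartes' rule. At that root, $g$ equals the ratio of the derivatives of its numerator and denominator. Thus $\max g=(t_0-1)/t_0^4$. ∎

## Appendix F: Proof of Theorem 6

**Preliminaries.** The function $W$ in (7) is strictly increasing. It is concave, because the set $\{(x,x\mathbf b):x\ge0,\ \mathbf b\in\mathcal B\}$ is convex. It is strictly concave, because $h$ is strictly concave and the optimal vectors $x\mathbf b$ for two different $x$ differ in a coordinate of positive weight.

At each $x>0$, $W$ is touched from below by the smooth function $W_{\mathbf b}(\xi)=\sum_iw_ih(b_i\xi)$, where $\mathbf b$ is optimal at $x$. So $W$ is differentiable, the price that sells $x$ units is $W'(x)$, and the NSP earns $G=rW+xW'$.

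For $a<a'$, concavity gives

$$a'W'(a')-aW'(a)\le(a'-a)W'(a')\le W(a')-W(a).$$

Hence $G$ grows at most $1+r$ times as fast as $W$. Lemmas 3 and 4 therefore hold, by the same proofs, with the factor $2$ replaced by $1+r$.

**The bound.** Use the notation of Appendix C. If $m\ge\nu$, then $W(o)\le B$. This covers $x=0$, since $G(\xi)/\xi\to(1+r)W'(0)$ as $\xi\to0$. Otherwise define

$$\Phi(\xi)=W(x)+m(\xi-x)+\frac{x(\nu-m)}r\Big(1-(x/\xi)^r\Big).\tag{16}$$

Then $r\Phi+\xi\Phi'=G(x)+(1+r)m(\xi-x)\ge G(\xi)$ on $[x,o]$. So $\xi^r(W(\xi)-\Phi(\xi))$ is nonincreasing, and $W_{\mathbf b}\le W\le\Phi$ there. The three functions share their value and slope at $x$. Therefore

$$xW_{\mathbf b}''(x)\le x\Phi''(x)=-(1+r)(\nu-m).$$

Let $I_j=\sum_iw_ib_i(1+b_ix)^{-j}$. Then $W(x)=xI_1$, $\nu=I_2$ and $xW_{\mathbf b}''(x)=-2(I_2-I_3)$. The Cauchy–Schwarz inequality gives $I_3\ge I_2^2/I_1=z\nu$. Hence $(1+r)(\nu-m)\le2\nu(1-z)$, and since $m\ge0$ we get $m\ge\theta(z)\nu$.

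Substituting this into $W(o)\le\Phi(o)$ gives $W(o)/B\le1+E(r)$, and (5) proves the bound. For $r=1$ we have $\theta(z)=z$, so (12) gives $E(1)=1/8$.

**Sharpness.** Where $\theta(z)=0$, the expression in (8) increases with $z$. By continuity, we may restrict the supremum to $\theta(z)>0$. Fix such a $z$ and $L>1$, and put

$$x=1/z-1,\qquad \nu=z^2,\qquad m=\theta(z)\nu,\qquad o=Lx.$$

Let $\bar W=h$ on $[0,x]$, and let $\bar W=\Phi$ on $[x,o]$, with $W(x)=h(x)$ in (16). Let $\bar D$ be the inverse of $\bar W'$, and define $k(s)=-2s\bar D'(s)-\bar D(s)$.

On $[\nu,1)$ we have $k=1$. On $[\bar W'(o),\nu]$,

$$k(s)=\bar D(s)\Big(\frac{2s}{(1+r)(s-m)}-1\Big).$$

Both factors are positive and decreasing in $s$, and $k(\nu)=1$. Give the large VR $M$ weights equal to $1$, followed by the weights $k^{-1}(f/M)$ for $M<f\le Mk(\bar W'(o))$.

Every demand function satisfies

$$D(s)=\frac1{\sqrt s}\int_s^\infty\frac{\#\{f:w_f>u\}}{2\sqrt u}\,du.$$

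We also have $(\sqrt s\,\bar D)'=-k/(2\sqrt s)$ and $\bar D(1)=0$. Hence $D/M\to\bar D$. As in Section VII-B, the scaled $W$ and $G$ converge uniformly to $\bar W$ and $\bar G=r\bar W+\xi\bar W'$.

Take $c=Mo$, and add many small VRs with proportional weights whose largest weight is $m'\in(m,\nu)$. On $[x,o]$ we have $\bar G'=(1+r)m<(1+r)m'$. So in the limit the large VR's scaled allocation is at most $x$. Since $h'>m'$ on $[0,x]$,

$$\limsup H/M\le h(x)+m'(o-x),\qquad\liminf H^\star/M\ge\Phi(o).$$

As $m'\downarrow m$, the ratio of the second bound to the first tends to one plus the expression in (8). ∎
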